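# The integrality horizon of stationary infinite dimensional linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded, extendable infinite horizon linear system has integer extreme points exactly when all of its finite horizon truncations do. We ask how many truncations must be inspected. Suppose that the constraints are the same in every period, and that consecutive periods are linked by $d$ state variables with values in $[0,U]$, where $U$ is a positive integer. We show that if a fractional extreme point ever appears, then one appears within $6(2dU+1)^{3d}$ periods. This bound does not depend on the coefficients, the number of constraints, or the number of other variables. It is best possible up to a constant factor in the exponent. For every $\varepsilon\in(0,1)$, all large $d$ and all $U$, we construct a system whose truncations are integral for at least $(U\sqrt d)^{(1-\varepsilon)d}$ periods and fractional from some later period on. Thus a system with at most $2^d$ integer states can appear integral for $d^{(1/2-o(1))d}$ periods without being so. As an application, we show that recognizing integrality of bounded, extendable, stationary rational systems is PSPACE-complete.

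**Key words.** Infinite horizon optimization, extreme points, integral polytopes, finite horizon approximation, Ehrhart polynomials.

## 1 Introduction

Planning models with indivisible decisions are often solved through their linear relaxations. For concave costs this is justified whenever the relaxation has integer extreme points. If the model has no natural final period, its feasible region is infinite dimensional, and one would like to infer integrality from finite horizon versions of the model.

Cross, Romeijn, and Smith (1998) provided the means to do so. They showed that the extreme points $E_N$ of the finite dimensional projections of a compact convex set $S\subseteq\mathbb R^\infty_+$ converge to the closure of the set $E$ of extreme points of $S$. For an extendable linear system the projections are the finite horizon truncations, so $E$ is integer if every $E_N$ is. They verified this hypothesis through total unimodularity. That condition is sufficient but not necessary, and without it their result leaves infinitely many polytopes to be checked.

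We determine how far this can be improved for stationary systems. Consider a bounded, extendable system whose constraints do not change over time, and in which $d$ state variables in $[0,U]$ pass from each period to the next. Call the first $N$ for which $E_N$ contains a fractional point the *integrality horizon* of the system. Let $H(d,U)$ be the largest finite value it can take. We prove that, for every $\varepsilon\in(0,1)$,

$$
(U\sqrt d)^{(1-\varepsilon)d}\;\le\; H(d,U)\;\le\; 6(2dU+1)^{3d}. \tag{1}
$$

The upper bound holds for all positive integers $d$ and $U$, and the lower bound for all $d\ge d_0(\varepsilon)$ and all $U$. Hence $\log H(d,U)=\Theta(d\log(dU))$ for large $d$, uniformly in $U$.

For these systems, then, total unimodularity can be replaced by a necessary and sufficient condition on a single truncation. That truncation must be long, however. For $U=1$ its length exceeds every polynomial in the number of integer states, even for systems with $0,\pm1$ coefficients and polynomially many variables per period.

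Work on integrality in infinite dimensions has concentrated on structural sufficient conditions. Romeijn, Sharma, and Smith (2006) treated infinite network flows, and Rademacher, Toriello, and Vielma (2016) treated packing and covering polyhedra. Characterizations of extreme points under regularity assumptions were given by Ghate and Smith (2009) and by Smith and Ryan (2026). On the computational side, Papadimitriou and Yannakakis (1990) proved that recognizing integral polyhedra is coNP-complete in finite dimensions, and Orlin (1985) showed that periodic versions of many NP-complete problems are PSPACE-complete. We know of no earlier bounds on $H(d,U)$.

The difficulty in the upper bound is that the states along a fractional extreme point may have large denominators, so they need not repeat soon. We compare faces through the parity of the number of grid points they contain. This uses a congruence of the kind studied by Akopyan and Tagami (2010), together with the exterior algebra method of Lovász (1977).

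The lower bound runs many cycles of distinct prime lengths in parallel, a device familiar from Stockmeyer and Meyer (1973). To fit them into $d$ coordinates we combine the coin weighing constructions of Lindström (1965) and Cantor and Mills (1966), in a Fourier form like that of Bshouty (2009), with the sphere argument of Behrend (1946). It is known that $0/1$ polytopes can have superexponentially many faces (Bárány and Pór, 2001; Castillo and Ferroni, 2026). Here such faces must also be visited one after another under a single linear rule.

Section 2 sets up the model. Section 3 proves the upper bound, section 4 constructs the example, and section 5 gives applications.

## 2 Mathematical framework

### 2.1 Polytopes

A point is *fractional* if some coordinate is not an integer. A polytope is *integral* if it has no fractional vertex. We write $\operatorname{ri}Q$ for the relative interior of $Q$. For a point $v$ of a polytope $Q$, let

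$$
D(Q,v)=\{\delta : v\pm\epsilon\delta\in Q\text{ for some }\epsilon>0\}.
$$

This is the linear space parallel to the smallest face containing $v$, and it is zero exactly when $v$ is a vertex.

The faces of $Q$ include $Q$ and the empty face, which has dimension $-1$. A *flag* is a chain of faces with one face of each dimension from $-1$ to $\dim Q$. We use three classical facts. For the first two see Ziegler (1995) and McMullen and Schulte (2002), and for the third see Beck and Robins (2007).

**(F1)** If $X\subsetneq X'$ are faces, then the number of faces $X''$ with $X\subseteq X''\subseteq X'$ is even. It is four if $\dim X'=\dim X+2$.

**(F2)** Any two flags are joined by a sequence of flags in which consecutive flags differ in exactly one face.

**(F3)** If $Q\subseteq\mathbb R^d$ is a nonempty integral polytope, there is a polynomial $\mathcal L$ of degree $\dim Q$ with $\mathcal L(0)=1$ and
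$$\mathcal L(-i)=(-1)^{\dim Q}\,|\mathbb Z^d\cap\operatorname{ri}(iQ)|\qquad(i=1,2,\ldots).$$

### 2.2 Stationary systems

Fix positive integers $d$ and $U$. A *stationary system* is given by a nonempty polytope $P_0\subseteq[0,U]^d$ and a polytope $P\subseteq[0,U]^d\times\mathbb R^e\times[0,U]^d$, where $e\ge0$ is arbitrary. Its feasible region $S$ consists of the sequences $(x_0,u_1,x_1,u_2,x_2,\ldots)$ with

$$
x_0\in P_0,\qquad (x_{t-1},u_t,x_t)\in P\quad(t=1,2,\ldots).
$$

We call $x_t$ the *state* and $u_t$ the *control* of period $t$. The set $S$ is convex, and compact in the product topology.

Let $T_N$ be the polytope of all $(x_0,u_1,\ldots,u_N,x_N)$ that satisfy the constraints through period $N$, so that $T_0=P_0$. Let $E$ and $E_N$ be the sets of extreme points of $S$ and $T_N$. Throughout, we make the extendability assumption of Cross, Romeijn, and Smith (1998).

**Assumption 2.1** *For every $N\ge0$, each point of $T_N$ is an initial segment of a point of $S$.*

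### 2.3 The integrality horizon

**Definition 2.2** *The* integrality horizon *$h$ of a system is the least $N$ for which $T_N$ is not integral, with $h=\infty$ if there is none. We denote by $H(d,U)$ the supremum of the finite integrality horizons of stationary systems with parameters $d,U$ that satisfy assumption 2.1.*

The next lemma is a consequence of the results of Cross, Romeijn, and Smith (1998). We include a direct proof.

**Lemma 2.3** *The polytope $T_N$ is integral if and only if $N<h$. All points of $E$ are integer if and only if $h=\infty$.*

**Proof:** The points of $T_{N+1}$ that extend a given vertex of $T_N$ form a nonempty face, so one of them is a vertex. Repeating this step extends each vertex of $T_N$ to a point of $S$ whose truncations at $N,N+1,\ldots$ are all vertices. Such a point belongs to $E$. Hence, if $h<\infty$, both $E$ and every $E_N$ with $N\ge h$ contain fractional points.

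Now let $h=\infty$, and let $I$ be the compact set of integer points of $S$. The extensions just constructed lie in $I$. The convex hull of $I$ therefore projects onto every $T_N$, and so it is dense in $S$. Milman's theorem states that if the closed convex hull of a compact subset of a locally convex space is compact, then its extreme points lie in that subset (Rudin, 1991, theorem 3.25). Thus $E\subseteq I$. □

## 3 An upper bound on the horizon

### 3.1 Repeated states

Consider a system with $1\le h<\infty$, and fix a fractional vertex $\xi$ of $T_h$. Denote its states by $\xi_0,\ldots,\xi_h$.

For $0\le t<h$, let $R_t$ be the polytope of all $(x_t,u_{t+1},\ldots,u_h,x_h)$ that satisfy the constraints of periods $t+1,\ldots,h$. The point $\xi$ splits into a head $\xi^{\le t}\in T_t$ and a tail $\xi^{\ge t}\in R_t$, which share the state $\xi_t$. Let $L_t\subseteq\mathbb R^d$ be the image of $D(T_t,\xi^{\le t})$ under projection onto the last state. Let $L'_t\subseteq\mathbb R^d$ be the image of $D(R_t,\xi^{\ge t})$ under projection onto the first state.

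**Lemma 3.1** *These projections are injective on $D(T_t,\xi^{\le t})$ and $D(R_t,\xi^{\ge t})$ respectively, and $L_t\cap L'_t=\{0\}$.*

**Proof:** A direction of the head and a direction of the tail that agree on the shared state combine to an element of $D(T_h,\xi)=\{0\}$. This gives $L_t\cap L_t'=\{0\}$. Taking one of the two directions to be zero gives injectivity. □

**Lemma 3.2** *For each $z\in\mathbb R^d$, at most $2^{d+1}$ times $t<h$ satisfy $\xi_t=z$.*

**Proof:** Let $j$ be a period in which the state or control of $\xi$ is fractional, where $j=0$ is allowed. Divide the times with $\xi_t=z$ into those with $t<j$ and those with $t\ge j$. We show that each class has at most $2^d$ members.

Let $s<t$ be in the same class. Deleting periods $s+1,\ldots,t$ from $\xi$ gives a point $\xi'\in T_{h-t+s}$, by stationarity. Period $j$ is not deleted, so $\xi'$ is fractional. By the minimality of $h$ it is not a vertex.

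A nonzero element of $D(T_{h-t+s},\xi')$ splits into elements of $D(T_s,\xi^{\le s})$ and $D(R_t,\xi^{\ge t})$. By lemma 3.1, their shared state component is nonzero. Therefore $L_s\cap L'_t\ne\{0\}$.

In the exterior algebra of $\mathbb R^d$, let $\omega_t$ and $\omega'_t$ be the products of bases of $L_t$ and $L'_t$, the empty product being $1$. Within a class we have $\omega_s\wedge\omega'_t=0$ for $s<t$, while $\omega_t\wedge\omega'_t\neq0$. The $\omega_t$ are thus linearly independent, and the algebra has dimension $2^d$. □

### 3.2 A parity argument

Let $r$ be the least power of two greater than $d$, and put

$$
Z=[0,U]^d\cap\tfrac1r\mathbb Z^d,\qquad M=|Z|=(rU+1)^d\le(2dU+1)^d.
$$

Lemma 3.2 bounds the number of times with $\xi_t\in Z$. We will see that the same grid also controls the times with $\xi_t\notin Z$. The starting point is a version, for relative interiors, of the congruence of Akopyan and Tagami (2010).

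**Lemma 3.3** *If $Q\subseteq[0,U]^d$ is a nonempty integral polytope, then $|Z\cap\operatorname{ri}Q|$ is odd.*

**Proof:** The polynomial in (F3) has degree less than $r$, so

$$
\sum_{i=0}^r(-1)^i\binom ri\mathcal L(-i)=0.
$$

All the values $\mathcal L(-i)$ are integers, and $\binom ri$ is even for $0<i<r$. Hence $\mathcal L(-r)\equiv\mathcal L(0)=1\pmod 2$. Finally, $|\mathcal L(-r)|=|Z\cap\operatorname{ri}Q|$. □

Let $\pi:\mathbb R^{d+1}\to\mathbb R^d$ delete the last coordinate. The following lemma is the main step.

**Lemma 3.4** *Let $\mathcal T$ be a finite set of integers. For $t\in\mathcal T$, let $K_t\subseteq[0,U]^d$ be a nonempty integral polytope and let $C_t\subseteq\mathbb R^{d+1}$ be a polytope. Put $Y_{st}=C_t\cap\pi^{-1}(K_s)$. Suppose that*

*(i) for $s<t$, every vertex of $Y_{st}$ is mapped by $\pi$ into $\mathbb Z^d$;*

*(ii) each $Y_{tt}$ has a facet of the form $K_t\times\{\bar\eta\}$;*

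*(iii) each $Y_{tt}$ has a vertex whose image under $\pi$ is not in $Z$.*

*Then $|\mathcal T|\le2(M+1)^3$.*

**Proof:** Add a new symbol $*$ to $Z$. For nonempty polytopes $F\subseteq\mathbb R^d$ and $G\subseteq\mathbb R^{d+1}$, define

$$
\tau(F)=Z\cap\operatorname{ri}F,\qquad \tau(G)=Z\cap\pi(\operatorname{ri}G),
$$

and set $\tau(\emptyset)=\{*\}$. Call a face $X$ of $Y_{st}$ *odd* if $|\tau(X)|$ is odd. The empty face is odd. Since $\pi(\operatorname{ri}X)=\operatorname{ri}\pi(X)$, lemma 3.3 shows that a nonempty face $X$ is odd whenever $\pi(X)$ is integral. In particular, by (i), every face of $Y_{st}$ is odd when $s<t$.

*Labels.* Each point of $Y_{st}$ lies in the relative interior of one face $G$ of $C_t$, and projects into the relative interior of one face $F$ of $K_s$. The smallest face of $Y_{st}$ containing the point is then $G\cap\pi^{-1}(F)$, with relative interior $\operatorname{ri}G\cap\pi^{-1}(\operatorname{ri}F)$. Give this face the label $(F,G)$, and give the empty face the label $(\emptyset,\emptyset)$.

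Each face has exactly one label, and inclusion of faces is componentwise inclusion of labels. For any faces $F$ of $K_s$ and $G$ of $C_t$,

$$
\tau(F)\cap\tau(G)=
\begin{cases}
\tau(X)&\text{if $(F,G)$ labels a face $X$ of $Y_{st}$,}\\
\emptyset&\text{if $(F,G)$ labels no face of $Y_{st}$.}
\end{cases} \tag{2}
$$

*An interval with three odd faces.* Fix $t$. By (ii), $\pi(Y_{tt})=K_t$, so $Y_{tt}$ is odd. All faces of the facet $K_t\times\{\bar\eta\}$ are odd as well. Hence $Y_{tt}$ has a flag consisting of odd faces. By (iii), it also has a flag containing a vertex that is not odd.

By (F2), some flag of odd faces differs in just one position from a flag containing a face that is not odd. Let $X_t^-\subset X_t^+$ be the faces immediately below and above that position. Both are odd. By (F1), the interval from $X_t^-$ to $X_t^+$ has four faces, so exactly three of its faces are odd.

Let $(F_t^-,G_t^-)$ and $(F_t^+,G_t^+)$ be the labels of $X_t^-$ and $X_t^+$. Choose $a_t\in\tau(X_t^-)$ and $b_t\in\tau(X_t^+)$. The *type* of $t$ consists of $a_t$, $b_t$, and one bit recording whether $F_t^-=F_t^+$. There are at most $2(M+1)^2$ types, so it suffices to show that at most $M+1$ indices have any one type.

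*Linear independence.* Define vectors over the two element field, with coordinates indexed by $Z\cup\{*\}$, by

$$
f_t=\sum_{F_t^-\subseteq F\subseteq F_t^+}\mathbf 1_{\tau(F)},\qquad
g_t=\sum_{G_t^-\subseteq G\subseteq G_t^+}\mathbf 1_{\tau(G)}.
$$

The sums run over faces of $K_t$ and $C_t$ respectively.

Let $s\le t$ have the same type. Then $a_t\in\tau(F_s^-)\cap\tau(G_t^-)$ and $b_t\in\tau(F_s^+)\cap\tau(G_t^+)$. By (2), the pairs $(F_s^-,G_t^-)$ and $(F_s^+,G_t^+)$ label faces $X^-\subseteq X^+$ of $Y_{st}$.

These two faces are distinct. This is clear if $F_s^-\ne F_s^+$. Otherwise $F_t^-=F_t^+$, because the types agree, and then $X_t^-\ne X_t^+$ forces $G_t^-\ne G_t^+$.

Using (2) again, we obtain

$$
\langle f_s,g_t\rangle\equiv\sum_{X^-\subseteq X\subseteq X^+}|\tau(X)|\pmod2,
$$

where $X$ runs over faces of $Y_{st}$. If $s<t$, every term is odd and the number of terms is even by (F1), so the inner product is $0$. If $s=t$, exactly three terms are odd, so it is $1$. The vectors $f_t$ of one type are therefore linearly independent in a space of dimension $M+1$. □

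### 3.3 The bound

**Theorem 3.5** *Let a stationary system with states in $[0,U]^d$ satisfy assumption 2.1. If its integrality horizon $h$ is finite, then*

$$
h\le6(2dU+1)^{3d}.
$$

**Proof:** We may assume $h\ge1$ and use the notation of section 3.1. Let $\mathcal T=\{t:0\le t<h,\ \xi_t\notin Z\}$. We construct polytopes to which lemma 3.4 applies.

Let $\Gamma_t$ be the smallest face of $T_t$ containing $\xi^{\le t}$, and let $K_t$ be its projection onto the last state. Since $t<h$, the polytope $K_t$ is integral. By lemma 3.1, the projection $\Gamma_t\to K_t$ is injective.

Choose a linear function $c$ whose unique minimizer over $T_h$ is $\xi$. Let $c_t$ be the part of $c$ involving $u_{t+1},x_{t+1},\ldots,u_h,x_h$. Choose $\bar\eta$ larger than every value of every $c_t$ on $R_t$, and let

$$
C_t=\{(y,\eta): c_t(\rho)\le\eta\le\bar\eta\text{ for some }\rho\in R_t\text{ with first state }y\}.
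$$

For $s\le t$, let $W_{st}$ be the set of points of $T_{h-t+s}$ whose truncation at period $s$ lies in $\Gamma_s$. It is a face of $T_{h-t+s}$. By stationarity, its points $w$ are exactly the concatenations of a point of $\Gamma_s$ and a point $\rho(w)\in R_t$ that share a state $y(w)$. Hence

$$
Y_{st}=\{(y(w),\eta): w\in W_{st},\ c_t(\rho(w))\le\eta\le\bar\eta\}. \tag{3}
$$

By (3), $Y_{st}$ is the convex hull of the points $(y(w),c_t(\rho(w)))$ and $(y(w),\bar\eta)$, where $w$ runs over the vertices of $W_{st}$. For $s<t$ these vertices are integer, because $h-t+s<h$. This proves (i).

By assumption 2.1, every $y\in K_t$ is the first state of a point of $R_t$. Above each $y\in K_t$, the set $Y_{tt}$ is therefore a segment of positive length with upper end $(y,\bar\eta)$. This proves (ii).

For (iii), we show that $(\xi_t,c_t(\xi^{\ge t}))$ is a vertex of $Y_{tt}$. Suppose it is the midpoint of $(y^+,\eta^+),(y^-,\eta^-)\in Y_{tt}$. Represent these points as in (3) by $w^+,w^-\in W_{tt}$, and let $w=(w^++w^-)/2$.

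The head of $w$ lies in $\Gamma_t$ and has last state $\xi_t$, so it equals $\xi^{\le t}$. Also $c_t(\rho(w))\le c_t(\xi^{\ge t})$. Thus $c(w)\le c(\xi)$, which gives $w=\xi$ and then $w^+=w^-=\xi$. It follows that $y^\pm=\xi_t$ and $\eta^\pm\ge c_t(\xi^{\ge t})$. Both inequalities must be equalities, which proves (iii).

Lemmas 3.2 and 3.4 now give

$$
h\le2^{d+1}M+2(M+1)^3\le M^3+5M^3,
$$

where the last step uses $M\ge3^d\ge3$. □

**Remark:** The bound does not involve the number of controls. If the constraints repeat with period $p$, we can therefore merge $p$ periods into one and treat the intermediate states as controls. The horizon bound is then multiplied by $p$.

## 4 Systems with a long integrality horizon

### 4.1 Superimposing many cycles

We will follow many cycles at once while storing only their weights and a weighted sum of their positions. The next lemma ensures that linear constraints can recover every position of positive weight from this information.

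Fix integers $m\ge\ell\ge1$ and $g\ge3$, and put

$$
\mathcal A=\{a\subseteq\{1,\ldots,m\}:|a|\ge\ell\},\qquad k=|\mathcal A|,\qquad n=g2^m,\qquad J=U2^{\ell-1}.
$$

**Lemma 4.1** *There are sets $V_a\subseteq\{0,\ldots,U\}^n$ $(a\in\mathcal A)$, each with at least $J^{g-2}/g$ points, that have the following property. Choose any $v_a\in V_a$ for each $a$. If numbers $\lambda_{a,v}\ge0$ satisfy*

$$
\sum_{a\in\mathcal A}\sum_{v\in V_a}\lambda_{a,v}(v-v_a)=0, \tag{4}
$$

*then $\lambda_{a,v}=0$ whenever $v\ne v_a$.*

**Proof:** The squared norm takes at most $gJ^2$ values on $\{1,\ldots,J\}^g$. Some subset $\Sigma$ of at least $J^{g-2}/g$ of these points therefore lies on a sphere centered at the origin.

Identify $\mathbb R^n$ with the space of functions $f:\{0,1\}^m\to\mathbb R^g$, and define linear maps

$$
\phi_a(f)=2^{|a|-m}\sum_{\beta\in\{0,1\}^m}(-1)^{\sum_{i\in a}\beta_i}f(\beta).
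$$

Let $a\in\mathcal A$ and $z\in\Sigma$. Since $J\le U2^{|a|-1}$, we can write $z$ as a sum of $2^{|a|-1}$ vectors in $\{0,\ldots,U\}^g$. Assign these vectors to the patterns in $\{0,1\}^a$ with an even number of ones, and assign zero to the other patterns. Let $f_{a,z}(\beta)$ be the vector assigned to the restriction of $\beta$ to $a$. Then

$$
\phi_a(f_{a,z})=z,\qquad \phi_a(f_{b,z})=0\quad\text{if }a\not\subseteq b.
$$

The second identity follows by pairing the points $\beta$ that differ only in a fixed coordinate of $a\setminus b$. Put $V_a=\{f_{a,z}:z\in\Sigma\}$. The map $\phi_a$ is a bijection from $V_a$ to $\Sigma$.

Suppose (4) holds, and let $a$ be maximal under inclusion among the sets for which the conclusion fails. Apply $\phi_a$ to (4). The terms indexed by $b\not\supseteq a$ vanish under $\phi_a$, and those indexed by $b\supsetneq a$ vanish by maximality. Hence

$$
\sum_{v\in V_a}\lambda_{a,v}\bigl(\phi_a(v)-\phi_a(v_a)\bigr)=0.
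$$

Take the inner product with $\phi_a(v_a)$. For distinct $z,z'\in\Sigma$ we have $\langle z-z',z'\rangle=-\frac12\|z-z'\|^2<0$. Thus $\lambda_{a,v}=0$ for all $v\ne v_a$, a contradiction. □

### 4.2 The system

Suppose that $k\ge2$ and that we have distinct primes $p_a\le|V_a|$ for $a\in\mathcal A$. Let $q=\prod_ap_a$. For each $a$, choose distinct points $v(a,j)\in V_a$, indexed by the residues $j$ modulo $p_a$.

The state is $x_t=(\mu_t,y_t,w_t)\in\mathbb R^{\mathcal A}\times\mathbb R^n\times\mathbb R$. All its coordinates are restricted to $[0,U]$, and $x_0=0$. The controls are $\sigma_t(a)\ge0$ and $\lambda_t(a,j)\ge0$. The constraints of period $t$ are

$$
\begin{aligned}
\mu_t(a)&=\mu_{t-1}(a)+\sigma_t(a)&&(a\in\mathcal A),\\
\textstyle\sum_a\mu_t(a)&=1,\\
\mu_{t-1}(a)&=\textstyle\sum_j\lambda_t(a,j)&&(a\in\mathcal A),\\
y_{t-1}&=\textstyle\sum_{a,j}\lambda_t(a,j)\,v(a,j),\\
y_t&=\textstyle\sum_{a,j}\lambda_t(a,j)\,v(a,j+1)+\sum_a\sigma_t(a)\,v(a,1),\\
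w_t&\le\lambda_t(a,0)&&(a\in\mathcal A).
\end{aligned} \tag{5}
$$

They bound every control by $1$, so they define a stationary system. In the first period one unit of weight is divided among the cycles, and afterwards each share advances one position per period. The variable $w_t$ can be positive only when every cycle has weight at position $0$.

**Lemma 4.2** *System (5) satisfies assumption 2.1 and has integrality horizon $q+1$.*

**Proof:** Since $x_0=0$, we have $\lambda_1=0$ and $w_1=0$. The vector $\theta=\sigma_1=\mu_1$ is an arbitrary point of the simplex $\Delta=\{\theta\ge0:\sum_a\theta_a=1\}$. For $t\ge2$, the first two constraints give $\sigma_t=0$ and $\mu_t=\theta$.

We claim that $y_t=\sum_a\theta_av(a,t)$ for all $t\ge1$. This holds for $t=1$. If it holds for $t-1\ge1$, then the third and fourth constraints give

$$
\sum_{a,j}\lambda_t(a,j)\bigl(v(a,j)-v(a,t-1)\bigr)=0.
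$$

By lemma 4.1, $\lambda_t(a,j)$ equals $\theta_a$ if $j\equiv t-1\pmod{p_a}$, and is zero otherwise. The fifth constraint now gives the claim for $t$.

Every $p_a$ divides $t-1$ exactly when $q$ does. The restrictions on $w_t$ therefore become

$$
0\le w_t\le\min_a\theta_a\quad\text{if }t\in\{q+1,2q+1,\ldots\},\qquad w_t=0\quad\text{otherwise.} \tag{6}
$$

Conversely, any $\theta\in\Delta$ and any $w_t$ satisfying (6) give a feasible solution through these formulas. A finite solution can always be continued with $w_t=0$, so the system is extendable.

For $1\le N\le q$, the polytope $T_N$ is the image of $\Delta$ under a linear map that sends unit vectors to integer points. It is therefore integral, as is $T_0=\{0\}$. On $T_{q+1}$ the maximum of the coordinate $w_{q+1}$ is $1/k$, so $T_{q+1}$ is not integral. □

**Theorem 4.3** *For every $\varepsilon\in(0,1)$ there is a $d_0$ such that the following holds for all $d\ge d_0$ and all integers $U\ge1$. There is a stationary system with states in $[0,U]^d$ and initial state $0$ that satisfies assumption 2.1 and has*

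$$
(U\sqrt d)^{(1-\varepsilon)d}<h<\infty.
$$

*It has $(dU)^{O(1/\varepsilon)}$ variables and constraints per period, and its data are integers of absolute value at most $U$.*

**Proof:** Put $\delta=\varepsilon/4$ and $G=5/\delta$. Choose $m$ with $G\le d/2^m<2G$, and let

$$
g=\lfloor d/2^m\rfloor-1,\qquad \ell=\lceil(1-\delta)m/2\rceil+1.
$$

Then $19\le g<2G$, and $m\to\infty$ as $d\to\infty$. All the estimates below hold for $d$ larger than a bound depending only on $\varepsilon$.

We have $\ell\le m$, and the weak law of large numbers gives $k\ge(1-\delta)2^m\ge2$. Also $k\le2^m-1$, so the number of state variables in (5) is

$$
k+n+1\le(g+1)2^m\le d.
$$

We add state variables fixed at zero to make it exactly $d$.

Next,

$$
J\ge U2^{(1-\delta)m/2}\ge U(d/2G)^{(1-\delta)/2}\ge(U\sqrt d)^{1-2\delta}.
$$

In particular $J\ge2g$ and $J^3\ge2^m$. Let $\Lambda=J^{g-2}/g$, so that $\Lambda/2\ge J^{g-3}$. By the prime number theorem, the interval $(\Lambda/2,\Lambda]$ contains at least $\sqrt\Lambda\ge J^3\ge k$ primes. Choose the $p_a$ among them.

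Since $g-3\ge d/2^m-5\ge(1-\delta)d/2^m$, we obtain

$$
q\ge J^{(g-3)k}\ge(U\sqrt d)^{(1-2\delta)(1-\delta)^2d}\ge(U\sqrt d)^{(1-\varepsilon)d}.
$$

Lemma 4.2 gives $h=q+1$. The number of controls is at most $k(1+\Lambda)$, which is $(dU)^{O(1/\varepsilon)}$ because $k\le d$, $J\le dU$ and $g<40/\varepsilon$. The remaining assertions can be read from (5). □

Theorems 3.5 and 4.3 together prove (1).

**Corollary 4.4** *As $d\to\infty$, uniformly in $U\ge1$,*

$$
\bigl(\tfrac12-o(1)\bigr)\,d\log(dU)\le\log H(d,U)\le\bigl(3+o(1)\bigr)\,d\log(dU).
$$

We have not determined the best constant in this estimate.

**Remark:** The controls in (5) serve only to keep its description short. Projecting them out of $P$ gives a stationary system with just $d$ variables per period. On each $T_N$ this projection is injective, and it retains the coordinates $w_t$. The integrality horizon is therefore still $q+1$.

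## 5 Applications

### 5.1 Infinite horizon planning

For stationary systems, the hypothesis of total unimodularity can now be replaced by an exact finite condition.

**Corollary 5.1** *Let a stationary system with states in $[0,U]^d$ satisfy assumption 2.1, and let $B=6(2dU+1)^{3d}$. Then all extreme points of $S$ are integer if and only if $T_B$ is integral. In that case, every real valued, concave, lower semicontinuous cost on $S$ has an integer minimizer.*

**Proof:** The equivalence follows from lemma 2.3 and theorem 3.5. By Bauer's Minimum Principle, such a cost attains its minimum at an extreme point of $S$. □

System (5) shows what can happen if the test is stopped early. Give it the stationary linear cost $-\sum_{t\ge1}\alpha^{t-1}w_t$, where $0<\alpha<1$. By (6), the optimal solution is unique, and hence extreme, and its first decision is $\sigma_1=(1/k,\ldots,1/k)$. Yet for $1\le N\le q$, every point of $E_N$ has a unit vector as its first decision. The convergence of $E_N$ to $\overline E$ thus gives no sign of the optimal first decision for at least $(U\sqrt d)^{(1-\varepsilon)d}$ periods.

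### 5.2 Recognizing integrality

Although $T_B$ is very large, it need not be written down. The hardness part of the following result is a standard simulation, in the spirit of Orlin (1985).

**Theorem 5.2** *Suppose a stationary system is given by rational inequalities for $P_0$ and $P$, and is promised to satisfy assumption 2.1. Deciding whether all extreme points of $S$ are integer is PSPACE-complete.*

**Proof:** Nondeterministic and deterministic polynomial space coincide (Savitch, 1970). For membership it therefore suffices to give a nondeterministic polynomial space procedure that accepts exactly when $h<\infty$.

The procedure guesses a feasible solution one period at a time. It stores the current state, whether a fractional entry has occurred, and the reduced echelon basis of a subspace $L_t\subseteq\mathbb R^d$. It starts with $L_0=D(P_0,x_0)$. In period $t$ it forms the space

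$$
\{(\delta,\gamma,\delta')\in D(P,(x_{t-1},u_t,x_t)):\delta\in L_{t-1}\}.
$$

It rejects unless projection onto $\delta'$ is injective on this space, and otherwise takes the image as $L_t$. By induction, projection onto the last state is an isomorphism from the direction space of the guessed point in $T_t$ onto $L_t$.

The procedure accepts when $L_t=\{0\}$ and a fractional entry has occurred. An accepting run thus exhibits a fractional vertex. Conversely, by lemma 3.1, a fractional vertex $\xi$ of $T_h$ gives an accepting run.

We check that each period of this run has polynomial encoding length, so that larger guesses can be disallowed. This is clear if $h=0$, so let $h\ge1$. For $t<h$, define $\Gamma_t$ and $K_t$ as in the proof of theorem 3.5. The vertices of $\Gamma_t$ are integer, and each of their entries has polynomial length because $P_0$ and $P$ are bounded rational polyhedra. Hence $\operatorname{aff}K_t$ and its direction space $L_t$ have descriptions of polynomial length.

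The triple $(x_{h-1},u_h,x_h)$ of $\xi$ is the unique solution of its tight constraints in $P$ together with $x_{h-1}\in\operatorname{aff}K_{h-1}$. It therefore has polynomial length. Write $\xi_{h-1}$ as a convex combination of at most $d+1$ affinely independent vertices of $K_{h-1}$. The weights have polynomial length. Since $\Gamma_{h-1}\to K_{h-1}$ is an affine bijection, $\xi^{\le h-1}$ is the same combination of vertices of $\Gamma_{h-1}$. Every earlier period thus has polynomial length too.

For hardness, take a deterministic polynomial space machine and an input, and let halting configurations repeat forever. Encode configurations as binary states, and let $P_0$ consist of the initial configuration. A polynomial size circuit of NAND gates computes the next configuration and a bit indicating acceptance. Represent a gate with inputs $a,b$ by a control $z$ satisfying

$$
0\le z\le1,\qquad z\ge1-a,\qquad z\ge1-b,\qquad z\le2-a-b.
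$$

On binary inputs these inequalities force the correct output. Add a control $w$ with $2w$ equal to the acceptance bit. Each $T_N$ is a single point, so assumption 2.1 holds. The single point of $S$ is integer exactly when the machine does not accept. Since PSPACE is closed under complement, this proves hardness. □
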